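# Fractional-Moment Tests of a Heavy-Tailed Shift: A Sharp Error Law and a Square-Root Threshold for Exponents Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional elements $|x|^a$ and $\operatorname{sgn}(x)|x|^a$ can capture almost all of the Fisher information of a heavy-tailed law. We determine what they achieve against a *fixed* alternative. The hypotheses are two translates of a density comparable to $(1+|x|)^{-1-\alpha}$. The test may be any function of the sample moments of both parities for $m$ exponents in $[a,\alpha/2)$, where $a>0$ is fixed. With $n$ observations, $m\to\infty$ and $m=o(\sqrt n)$, the least error over all such exponents and tests is $\exp\{-(1+o(1))\Psi\}$, where

$$\Psi=\frac{\alpha}{a}\,m^2(1+2\cosh y)-2m\log n,\qquad \sinh y-y=\frac{\log n}{m}.$$

For $m\gg\log n$ this is asymptotic to $3\alpha m^2/a$. For exponents in a fixed compact subinterval of $(0,\alpha/2)$, the error is exponentially small in $n$ if and only if $m$ is at least of order $\sqrt n$. Under a smoothness condition met by all Student laws, a constant multiple of $\sqrt n$ such exponents attains the full Chernoff exponent. By contrast, exponentially small error requires $m\gtrsim n$ for linear tests in the same basis, and $m\gtrsim n/\log n$ for arbitrary tests based on the first $m$ integer moments.

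**Keywords:** Fractional moments; stochastic polynomials; Chernoff information; heavy-tailed inference; Müntz systems; logarithmic potentials.

**Mathematics Subject Classification (2020):** 62F05 (primary); 60F10; 41A17; 31A15.

## 1 Introduction

A basis can be judged by its power against nearby alternatives or by how fast its error falls against a fixed one. Zabolotnii [13] studies the first criterion through the *captured fraction* $\kappa_m$, the share of a function's variance retained by an order-$m$ projection. He identifies the captured fraction of the score with Pitman efficiency. For symmetric laws of tail index $\alpha$, he proves that $\kappa_m\to1$ for the fractional basis whenever the exponents accumulate inside $(0,\alpha/2)$. The sharp error exponent against a fixed alternative is left open [13, §5.4]. We take up that question for the fractional basis under power-law tails, allowing the order to grow with the sample size.

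**Thesis.** The error is governed by the probability that outliers erase the rest of the sample from its moments. This takes about $m$ outliers on each half-line. When the exponents are bounded away from zero, the logarithms of these outliers must have average size of order $m+\log n$. The event therefore has probability $\exp\{-\Theta(m^2+m\log n)\}$, and it stops dominating the error when $m^2$ reaches order $n$.

**Relation to prior work (stated up front).** It is classical that one large observation can overturn a heavy-tailed sum [6], and that some rare events need several [8]. Our tools are also classical: Fekete points, Newman's inequality and sign-change counting. The new step is to find the cheapest configuration of a *growing* number of outliers that defeats *every* function of the moments.

**Contributions.** All results concern a fixed shift of a density satisfying (1) below.

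- **C1. A sharp error law.** For exponents in $[a,\alpha/2)$, we bound the error of every test from below. The bound is attained to first order in the logarithm when $m\to\infty$ and $m=o(\sqrt n)$ (Theorem 1).
- **C2. A square-root threshold.** For exponents in a fixed compact subinterval of $(0,\alpha/2)$, order $\sqrt n$ is necessary and sufficient for a positive error exponent. For smooth log-ratios it also suffices for the Chernoff exponent (Theorem 2).
- **C3. Two separations.** Linear tests in that basis, and arbitrary tests in the polynomial basis, need almost the square of this order (Propositions 2 and 3).

## 2 Related work

**Error exponents of restricted tests.** Chernoff [3] found the exponent of the likelihood-ratio test and of tests based on a sum with exponential moments. The mismatched-divergence theory of Unnikrishnan et al. [11] treats tests restricted to a class of features. The change-point companion [12] of [13] clips its features, so exponential moments are again available. Unclipped fractional powers have none under a power-law tail.

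**Heavy-tailed large deviations.** The closest probabilistic precedents are the one-jump estimates surveyed by Nagaev [6] and the multiple-jump principle of Rhee, Blanchet and Zwart [8]. There the number of jumps is bounded and the probabilities are polynomial in $n$. Here the number grows, and the mutual repulsion of the jumps produces the term of order $m^2$.

**Power sums and oscillation.** Steinig [10] used rules of signs to bound the number of terms in systems of equal power sums. Multiplying by a polynomial that follows the sign changes is the Sturm–Hurwitz argument; see [4]. We need the *locations* of the sign changes as well as their number, and obtain them by weighted potential theory [9]. Theorem 2 is analogous to the square-root bound of Borwein, Erdélyi and Kós [2] on zeros of polynomials with bounded coefficients.

## 3 The testing problem

Let $p$ be a density such that, for some $\alpha,c_0,C_0>0$,

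$$c_0(1+|x|)^{-1-\alpha}\le p(x)\le C_0(1+|x|)^{-1-\alpha}\qquad(x\in\mathbb R).\tag{1}$$

Fix $\delta>0$. We test $p_0=p$ against $p_1=p(\cdot-\delta)$ from $n\ge4$ independent observations. The log-ratio $\Lambda=\log(p_1/p_0)$ is bounded. With the whole sample available, the least sum of the two error probabilities is $e^{-n\mathcal C+o(n)}$ [3], where

$$\mathcal C=-\min_{0\le s\le1}\log\int p_0^{1-s}p_1^s .$$

**Definition 1 (Log-error of a design).** *A design is a set $A=\{a_1<\dots<a_m\}$ of positive exponents. Its statistic is*

$$T_A=\Big(\sum_i|X_i|^{a_j},\ \sum_i\operatorname{sgn}(X_i)|X_i|^{a_j}\Big)_{j\le m}.$$

*We write $e^{-E_n(A)}$ for the least sum of error probabilities among tests that depend on the sample only through $T_A$.*

Designs may depend on $n$, and enlarging a design cannot decrease $E_n$. Fix $0<a<b<\alpha/2$. The positive constants $c,C$ depend only on $p,\delta,a,b$ and may change from line to line.

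Let $y>0$ solve $\sinh y-y=(\log n)/m$, and put

$$\Psi_a=\frac{\alpha}{a}\,m^2(1+2\cosh y)-2m\log n.$$

Define $\Psi_b$ likewise. The subtracted term is at most half of the first, and $m\cosh y\asymp m+\log n$. Hence $\Psi_a\asymp m^2+m\log n$, and $\Psi_b/\Psi_a\to1$ as $b\downarrow a$, uniformly in $m$ and $n$. In the two extreme regimes,

$$\Psi_a\sim 2m\Big(\frac\alpha a-1\Big)\log n\quad(m\ll\log n),\qquad \Psi_a\sim\frac{3\alpha}{a}m^2\quad(m\gg\log n).$$

**Two standard tools.** On each half-line we use the variable $u=\log|x|$. Let $\mathcal M_A=\operatorname{span}\{e^{a_ju}\}$ and $\|f\|_L=\sup_{u\le L}|f(u)|$. Newman's inequality [7], [1, §6.1] gives

$$\|f'\|_L\le R\,\|f\|_L\quad(f\in\mathcal M_A),\qquad R=1+11\sum_ja_j.\tag{2}$$

Next, let $\nu$ be a signed measure whose transform $\hat\nu(s)=\int e^{su}d\nu(u)$ converges absolutely for $s>0$. Multiplying $\nu$ by $u-v$ turns $\hat\nu$ into $e^{vs}(e^{-vs}\hat\nu)'$. Rolle's theorem therefore gives:

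**(R)** *If $\hat\nu$ vanishes at $m$ points of $[a,b]$ and $P$ is a real-rooted polynomial of degree $k<m$, then the transform of $P\nu$ vanishes at $m-k$ or more points of $[a,b]$.*

## 4 The sharp error law

**Theorem 1 (Error law).** *Assume (1).*

*(a) If $A\subset[a,\alpha/2)$ and $4m\le n$, then $E_n(A)\le\Psi_a+Cm^{3/2}\log 2m$.*

*(b) If $A\subset[a,b]$, $m\to\infty$ and $m=o(\sqrt n)$, then $E_n(A)\ge(1-o(1))\Psi_b$.*

*Consequently, when $m\to\infty$ and $m=o(\sqrt n)$,*

$$\sup\{E_n(A):A\subset[a,\alpha/2),\ |A|=m\}\sim\Psi_a .$$

The last assertion follows from (a) and (b) by letting $b\downarrow a$.

### 4.1 The converse: masking by outliers

For $0<\sigma<a_1$, put $\Pi_\sigma=\prod_j(a_j+\sigma)/(a_j-\sigma)$.

**Lemma 1 (Decay away from the endpoint).** *If $f\in\mathcal M_A$ and $\|f\|_L\le1$, then*

$$\Big|\int_{-\infty}^uf\Big|\le\frac{2\sqrt m}{\sigma}\,\Pi_\sigma\,e^{-\sigma(L-u)}\qquad(u\le L).$$

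*Proof.* The function $g(t)=f(L-t)e^{\sigma t}$, $t\ge0$, has Laplace transform $q(s)/\prod_j(s+a_j-\sigma)$ with $\deg q<m$. Put $\eta=\sigma/m$ and

$$G(s)=\frac{q(s)}{\prod_j(a_j+\sigma+2\eta-s)}.$$

The transform and $G$ have equal modulus on the line $\operatorname{Re}s=\sigma+\eta$. Since $G$ lies in the Hardy space $H^2$ to the left of this line, its $L^2$ norm on the imaginary axis is at most its norm on the line.

On the imaginary axis the transform is at most $(1+1/m)^m\Pi_\sigma|G|$ in modulus. By Plancherel's theorem,

$$\|g\|_2\le e\,\Pi_\sigma\,\|f(L-t)e^{-\eta t}\|_2\le e\,\Pi_\sigma\sqrt{m/(2\sigma)}.$$

Now apply Cauchy–Schwarz to $\int_{L-u}^\infty g(t)e^{-\sigma t}dt$. □

Suppose also that $\sigma\le\alpha/2$, and set

$$D=\max_{i=0,1}\mathbb E_i(1+|X|^{\alpha/2}),\qquad h=\frac1{2mR},\qquad L=\frac1\sigma\log\frac{64Dm^{3/2}Rn\,\Pi_\sigma}{\sigma}.$$

For $\|f\|_L\le1$, Lemma 1 becomes

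$$\Big|\int_{-\infty}^uf\Big|\le\frac{h\,e^{\sigma u}}{16Dn}\qquad(u\le L).\tag{3}$$

Call a set of at most $n$ observations *quiet* if $\sum|X_i|^\sigma\le2Dn$. By Markov's inequality this has probability at least $1/2$ under each hypothesis. Quiet observations have modulus less than $e^L$.

Let $v_1,\dots,v_m\le L$ be *Fekete points*, that is, a maximizer of $|\det(e^{a_jv_i})|$. A maximizer exists because the determinant tends to zero when any $v_i\to-\infty$.

**Proposition 1 (Masking).** *Assume (1). For every design with $4m\le n$, and every $\sigma\in(0,a_1)$ with $\sigma\le\alpha/2$,*

$$E_n(A)\le2\alpha\sum_kv_k-2m\log n+Cm\log(2mR),$$

*where $C$ depends only on $p$ and $\delta$.*

*Proof.* Let $\ell_k\in\mathcal M_A$ satisfy $\ell_k(v_i)=\mathbf 1_{i=k}$. Maximality gives $\|\ell_k\|_L\le1$. The primitives $\psi_k(u)=\int_{-\infty}^u\ell_k$ form a basis of $\mathcal M_A$. Thus $T_A$ is equivalent to the $2m$ sums

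$$T_k^\pm=\sum_{\pm X_i>0}\psi_k(\log|X_i|).$$

Put $J_i=[v_i-h,v_i]$. By (2), $|\ell_k-\mathbf 1_{i=k}|\le1/(2m)$ on $J_i$, so these intervals are disjoint. On $J_1\times\dots\times J_m$ define $\Phi_k(u)=\sum_i\psi_k(u_i)$. Its Jacobian matrix $(\ell_k(u_i))$ is within $1/2$ of the identity in the $\ell^\infty$ operator norm. Hence $\Phi$ is injective and

$$2^{-m}\le|\det(\ell_k(u_i))|\le(3/2)^m.\tag{4}$$

By the contraction principle, the image of $\Phi$ contains a cube of side $h/2$. Let $Q$ be the concentric cube of side $h/4$.

The function $\psi_k$ increases by at least $h/2$ across $J_k$, so (3) gives $e^{\sigma v_k}\ge4Dn$. Since $\sigma h<\log2$, we have $e^{\sigma u}>2Dn$ on $J_k$. Thus $J_k\subset(0,\infty)$, and no quiet observation has its log-modulus in $J_k$.

Choose $2m$ distinct indices in order. Require the corresponding observations to lie in the $2m$ intervals $\pm e^{J_k}$, and the remaining observations to be quiet. This defines at least $(n/2)^{2m}$ disjoint events.

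By (3), the quiet observations move each $T_k^\pm$ by at most $h/8$. On either half-line the density of $\log|X|$ on $J_k$ is at least $ce^{-\alpha v_k}$. Condition on the quiet observations and change variables by $\Phi$ on each half-line. Under *both* hypotheses, the law of $(T^+,T^-)$ then dominates

$$\tfrac12\,(n/2)^{2m}(2c/3)^{2m}\,e^{-2\alpha\sum_kv_k}$$

times Lebesgue measure on $Q\times Q$. The sum of the errors of any test is at least the mass of this common minorant. Since $Q\times Q$ has volume $(h/4)^{2m}$, the claim follows. □

**Lemma 2 (Sum of the Fekete points).** *If $A\subset[a,\alpha/2)$, then*

$$\sum_kv_k\le mL-\sum_{i,j}\frac1{a_i+a_j}+Cm^{3/2}\log2m.$$

*Proof.* For $s>0$, the Andréief and Cauchy determinant formulas give

$$Z(s):=\int_{(-\infty,L]^m}\det(\ell_k(u_i))^2\,e^{-s\sum_i(L-u_i)}du=\frac{Z_0}{\prod_{i,j}(a_i+a_j+s)},$$

where $Z_0$ does not depend on $s$. By maximality the determinant has modulus at most one, so $Z(1/m)\le m^m$. With $\Sigma=\sum_k(L-v_k)$, inequality (4) gives $Z(s)\ge(h/4)^me^{-s(\Sigma+1)}$. Therefore

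$$s(\Sigma+1)\ge\sum_{i,j}\log\frac{a_i+a_j+s}{a_i+a_j+1/m}-m\log\frac{4m}h .$$

Take $s=m^{-1/2}$. Each logarithm in the sum equals $s/(a_i+a_j)+O(1/m)$, and $1/h\le Cm^2$. Dividing by $s$ proves the lemma. □

*Proof of Theorem 1(a).* Take $\sigma=a\tanh(y/2)$. Since $\sinh y-y\ge1/m$, we have $1/\sigma\le Cm^{1/3}$, and so

$$L=\frac{\log n+\log\Pi_\sigma}{\sigma}+O(m^{1/3}\log2m).\tag{5}$$

The expression $(m/\sigma)\log\Pi_\sigma-\sum_{i,j}(a_i+a_j)^{-1}$ decreases in each $a_j$, because its derivative is

$$-\frac{2m}{a_j^2-\sigma^2}+2\sum_i\frac1{(a_i+a_j)^2}<0 .$$

It is therefore at most its value at $a_1=\dots=a_m=a$, where $\log\Pi_\sigma=my$. Using $\log n+my=m\sinh y$, Lemma 2 gives

$$\sum_kv_k\le\frac{m^2}{a}\Big(\frac12+\cosh y\Big)+Cm^{3/2}\log2m.$$

Insert this in Proposition 1. □

### 4.2 A potential inequality

The next lemma will show that no configuration of outliers is asymptotically cheaper than the one just used.

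**Lemma 3 (Least mean under a potential constraint).** *Let $t\ge0$ and $w>0$. Let $\mu$ be a probability measure on $[w,\infty)$ with finite mean $\bar v$, such that*

$$z+\int\log|1-z/v|\,d\mu(v)\ge t\qquad\text{for all }z>w.\tag{6}$$

*Then $\bar v\ge\frac12+\cosh y_t$, where $\sinh y_t-y_t=t$.*

*Proof.* Choose $\xi>0$ with $(t+\xi)\tanh(\xi/2)=w$. Put $\beta=(t+\xi)/\sinh\xi$ and $\tau=\coth(\xi/2)$. For $0<\theta<\pi$ define $z(\theta)=\beta(\cosh\xi-\cos\theta)>w$ and

$$W(\theta)=\cos\theta+\frac{1+\cosh\xi}{\cosh\xi-\cos\theta}=\cos\theta+\tau\Big(1+2\sum_{k\ge1}e^{-k\xi}\cos k\theta\Big)\ge0 .$$

Write $\langle\cdot\rangle$ for the average over $(0,\pi)$. Then $\langle W\rangle=\tau$ and $\langle Wz\rangle=\beta(\frac12+\cosh\xi)$.

Any $v\ge w$ can be written as $\beta(\cosh\xi-\zeta)$, with $\zeta=(q+q^{-1})/2\le1$ and $|q|\le1$. The expansion

$$\log|\zeta-\cos\theta|=-\log|2q|-2\operatorname{Re}\sum_{k\ge1}\frac{q^k\cos k\theta}{k}$$

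gives

$$\big\langle W\log|1-z/v|\big\rangle=-\operatorname{Re}q+\tau\log\Big|\frac{1-qe^{-\xi}}{1-qe^{\xi}}\Big|.$$

If $|q|=1$, the right side equals $-\zeta-\tau\xi$. Otherwise $q=-e^{-\eta}$ with $\eta>0$. By convexity of $\operatorname{artanh}$ on $[0,1)$, the right side is then

$$e^{-\eta}-\tau\xi+2\tau\operatorname{artanh}\big(\tanh\tfrac\xi2\tanh\tfrac\eta2\big)\le e^{-\eta}+\eta-\tau\xi\le\cosh\eta-\tau\xi.$$

In both cases it is at most $-\zeta-\tau\xi=v/\beta-\cosh\xi-\tau\xi$.

Average (6) against $W$. The order of integration may be exchanged because the integrand is bounded above. We obtain

$$\tau t\le\beta(\tfrac12+\cosh\xi)+\bar v/\beta-\cosh\xi-\tau\xi.$$

Since $\tau(t+\xi)=\beta(1+\cosh\xi)$, this says that $\bar v\ge\beta\cosh\xi+\beta^2/2$.

As a function of $\xi$, with $t$ fixed, this lower bound has derivative $(1-\beta^2)\coth\xi$. Moreover $\beta>1$ exactly when $\xi<y_t$. Its infimum is thus its limit as $\xi\to y_t$, where $\beta\to1$. That limit is $\frac12+\cosh y_t$. □

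### 4.3 Achievability: locating the sign changes

Suppose Borel sets $G_0,G_1\subset\mathbb R^n$ have disjoint images under $T_A$. Then

$$e^{-E_n(A)}\le\mathbb P_0(G_0^c)+\mathbb P_1(G_1^c).\tag{7}$$

To see this, accept $p_0$ on the image of a compact subset of $G_0$ that has nearly the same probability as $G_0$.

Define the *outlier cost* of a sample by

$$K(x)=\sum_i(\alpha\log|x_i|-\log n)_+.$$

By (1), a single summand $Y$ satisfies $\mathbb P_i(Y>r)\le Ce^{-r}/n$ for $r\ge0$. Hence

$$\mathbb E_ie^{\theta Y}\le1+\frac{C}{n(1-\theta)}\qquad(0<\theta<1).\tag{8}$$

*Proof of Theorem 1(b).* By passing to subsequences, we may assume that $(\log n)/m\to t\in[0,\infty]$.

**Step 1: typical samples.** Fix $\varepsilon_0\in(0,1)$ and put $B=(1-\varepsilon_0)\Psi_b$. Then $B\to\infty$ and $B=o(n)$. Let $G_i$ consist of the samples with $K\le B$ whose empirical distribution function is uniformly within $\sqrt{B/n}$ of that of $p_i$.

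By (8) with $\theta=1-B^{-1/2}$, the first condition fails with probability at most $e^{-B+C\sqrt B}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [5], the second fails with probability at most $2e^{-2B}$.

In view of (7), it suffices to show that $G_0$ and $G_1$ have disjoint images for large $n$. Suppose instead that, for infinitely many $n$, some $x\in G_0$ and $x'\in G_1$ satisfy $T_A(x)=T_A(x')$. We shall show that $K(x)>B$.

We treat the two half-lines in the same way, using respectively

$$N(u)=\#\{x_i'>e^u\}-\#\{x_i>e^u\},\qquad N(u)=\#\{x_i<-e^u\}-\#\{x'_i<-e^u\}.$$

Equality of the moments gives $\int N(u)e^{a_ju}du=0$ for every $j$. Also

$$N(u)\ge n\,\mathbb P_0(\pm e^u-\delta<X\le\pm e^u)-2\sqrt{nB}.$$

Thus $N\ge cn$ on $(-\infty,0]$, and $N\ge-2\sqrt{nB}$ everywhere. The cost bound gives $|N|\le B$ beyond $u_0=(1+\log n)/\alpha$, and $N=0$ beyond $U=(B+\log n)/\alpha$.

**Step 2: the bulk has a positive integral.** Fix $\varepsilon\in(0,\frac12)$, to be taken small in terms of $\varepsilon_0$. Put $d=\varepsilon m$. Let $u_1=(1-\varepsilon)(\log n)/b$ if $m\le\log^2n$, and $u_1=0$ otherwise.

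In the first case $B=O(\log^4n)$. Since $b<\alpha/2$, the negative part $N_-$ then satisfies

$$\int_0^{u_1}N_-\,e^{bu}du\le\frac{2\sqrt{nB}\,e^{bu_0}+Bn^{1-\varepsilon}}{b}=o(n).$$

In either case, for $s\in[a,b]$ and any polynomial $P$ that is positive and nonincreasing on $(-\infty,u_1)$,

$$\int_{-\infty}^{u_1}NPe^{su}du\ge cn\,P(-d)e^{-bd}.\tag{9}$$

Indeed, the integral over $(-\infty,0]$ is at least $cn\max\{P(0),P(-d)e^{-bd}\}$, and the rest is at least $-o(n)P(0)$.

**Step 3: negative blocks.** The set $\{u>u_1:N(u)<0\}$ is a finite union of intervals. Merge consecutive intervals whenever $N$ takes no positive value between them. Call the resulting closed intervals $I_k=[\lambda_k,\rho_k]$, listed from left to right, the *blocks*.

Between consecutive blocks, $N$ goes from at most $-1$ to at least $1$ and back. Its upward jumps come from one sample and its downward jumps from the other. Hence:

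**(B)** *Each block $I_k$ except the last yields two observations of $x$ with log-modulus at least $\rho_k$. Different blocks yield different observations.*

Let $M=\lfloor(m-1)/2\rfloor$. For a set $S$ of at most $M$ blocks, put

$$P_S(u)=\prod_{k\in S}(u-\lambda_k)(u-\rho_k).$$

By (R), $\int NP_Se^{su}du=0$ for some $s\in[a,b]$. On $(u_1,\infty)$, the product $NP_S$ can be negative only on blocks outside $S$. By (9), such a block must exist, so there are more than $M$ blocks. Moreover,

$$\max_{k\notin S}\ \max_{u\in I_k}P_S(u)e^{bu}\cdot\int_{u_1}^\infty|N|\ \ge\ cn\,P_S(-d)e^{-bd}.\tag{10}$$

If $t=\infty$, then (B), applied to both half-lines, gives $K(x)\ge2(m-2)(\alpha u_1-\log n)$. Here $\Psi_b\sim2m(\alpha/b-1)\log n$, so $K(x)>B$ for small $\varepsilon$ and large $n$.

From now on let $t<\infty$. Then $B$ and $U$ are $O(m^2)$. Beyond $u_1$ we have either $|N|\le B$ or $|N|\le n\le e^{\sqrt m}$. The integral in (10) is therefore at most $e^{o(m)}$.

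**Step 4: an extremal selection.** Put $\Delta=m^{2/3}$. Let $S_0$ consist of the last block and all blocks longer than $\Delta$, and call the other blocks *ordinary*.

The $j$-th long block ends at the log-modulus of an observation, and this endpoint is at least $j\Delta$. So the number $J$ of long blocks satisfies $\sum_{j\le J}(\alpha j\Delta-\log n)\le2B$. It follows that $|S_0|=O(m^{2/3})$.

Let $r=M-|S_0|$, so that $2r\sim m$. Choose a set $S_1$ of $r$ ordinary blocks that maximizes

$$\prod_{k\in S_1}e^{b\rho_k}\prod_{k,l\in S_1,\ k<l}(|\rho_k-\rho_l|+\Delta)^2.$$

Fix $k\in S_1$ and apply (10) to $S=S_0\cup(S_1\setminus\{k\})$. We use three estimates.

- The factors from $S_0$ contribute at most $U^{2|S_0|}=e^{o(m)}$ to $P_S(u)/P_S(-d)$.
- For ordinary blocks $j\ne l$, the factor $(u-\lambda_l)(u-\rho_l)$ is at most $(|\rho_j-\rho_l|+\Delta)^2$ on $I_j$. At $u=-d$ it is at least $(1-\Delta/d)(\rho_l+d)^2$.
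- By maximality, $e^{b\rho_j}\prod_{l\in S_1\setminus\{k\}}(|\rho_j-\rho_l|+\Delta)^2$ is largest, among $j\notin S$, at $j=k$.

Taking logarithms, we obtain, uniformly in $k\in S_1$,

$$b(\rho_k+d)+2\sum_{l\in S_1}\log\frac{|\rho_k-\rho_l|+\Delta}{\rho_l+d}\ge\log n-o(m).\tag{11}$$

We have included the term $l=k$, which is $O(\log m)$.

**Step 5: passage to the limit.** Let $\mu_n$ be the uniform law on the points $w_k=b(\rho_k+d)/(2r)$, $k\in S_1$. These laws are supported in $[b\varepsilon,\infty)$. Their means are bounded, by (B) and $K(x)\le B$. Along a subsequence, $\mu_n\to\mu$ weakly and $\min_kw_k\to w>0$.

By (11), the function

$$z\mapsto z+\int\log\frac{|z-v|+b\Delta/(2r)}{v}\,d\mu_n(v)$$

is at least $t-o(1)$ at every $w_k$. It is concave between consecutive $w_k$ and increasing after the last one. The same bound therefore holds for all $z\ge\min_kw_k$.

Replace $b\Delta/(2r)$, which tends to zero, by a fixed $\eta>0$. The integrand is then bounded and continuous in $v$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives (6). Lemma 3 and the lower semicontinuity of the mean now yield

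$$\sum_{k\in S_1}\rho_k\ge\frac{m^2}{2b}\Big(\frac12+\cosh y\Big)-\frac{\varepsilon m^2}{2}-o(m^2).$$

By (B), this half-line contributes at least $2\sum_{k\in S_1}(\alpha\rho_k-\log n)$ to $K(x)$. Treat the other half-line along a further subsequence and add the two contributions:

$$K(x)\ge\Psi_b-2\alpha\varepsilon m^2-o(m^2).$$

For small $\varepsilon$ and large $n$ this exceeds $B$, a contradiction. □

## 5 The square-root threshold

Call $\Lambda$ *log-smooth* if the two functions $u\mapsto\Lambda(\pm e^u)$ have bounded continuous derivatives up to order four. This holds for every Student law, including the Cauchy law. Indeed, $x\Lambda'(x)$ is then a bounded rational function, and $x\,d/dx$ preserves that class.

**Theorem 2 (Threshold).** *Assume (1), and let $A\subset[a,b]$ have $m=m(n)$ elements.*

*(a) $\liminf E_n(A)/n>0$ if and only if $\liminf m/\sqrt n>0$.*

*(b) If $\Lambda$ is log-smooth, there is $c_1=c_1(p,\delta,a,b)$ such that $m\ge c_1\sqrt n$ implies $E_n(A)/n\to\mathcal C$.*

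By Theorem 1(a), any such $c_1$ is at least $\sqrt{a\mathcal C/(3\alpha)}$.

*Proof.* (a) Necessity follows from Theorem 1(a). Conversely, suppose that $m\ge c\sqrt n$ while $E_n(A)=o(n)$ along a subsequence. Choose a sub-design of size $m'$ with $1+E_n(A)\ll m'^2\ll n$. By Theorem 1(b), its log-error eventually exceeds $E_n(A)$, which is impossible.

(b) Chernoff's theorem gives $\limsup E_n(A)/n\le\mathcal C$. For the reverse inequality fix $\varepsilon\in(0,1)$, and define

$$G_0=\Big\{\sum_i\Lambda(x_i)\le-\varepsilon n-\tfrac12K(x)\Big\},\qquad G_1=\Big\{\sum_i\Lambda(x_i)\ge\varepsilon n+\tfrac12K(x)\Big\}.$$

At the minimizer $s$ in the definition of $\mathcal C$, we have $\mathbb E_0e^{s\Lambda}=\mathbb E_1e^{-(1-s)\Lambda}=e^{-\mathcal C}$. Since $\Lambda$ is bounded, (8) and Markov's inequality give

$$\mathbb P_i(G_i^c)\le e^{\varepsilon n}(e^{-\mathcal C}+C/n)^n.$$

Intersect both sets with $\{\sum_i|\log|x_i||\le D'n\}$. Since $|\log|X||$ has an exponential moment, this removes probability at most $e^{-n\mathcal C}$ when the constant $D'$ is large. By (7), it again suffices to rule out $x\in G_0$ and $x'\in G_1$ with $T_A(x)=T_A(x')$ for infinitely many $n$.

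*The limit of such a sequence.* On each half-line, let $\mu_n^\pm$ place mass $1/n$ at each log-modulus from $x'$ and mass $-1/n$ at each log-modulus from $x$. The added condition makes these measures tight. Along a subsequence they converge weakly to $\mu^\pm$, and $(K(x)+K(x'))/n\to\theta\le4\|\Lambda\|_\infty$. The definitions of $G_0$ and $G_1$ give

$$\sum_\pm\int\Lambda(\pm e^u)\,d\mu^\pm(u)\ge2\varepsilon+\theta/2.\tag{12}$$

We show that each integral is at most $C(\theta+\varepsilon)/c_1^2$, with $C$ independent of $\varepsilon$. This contradicts (12) once $c_1$ is large. We drop the sign from the notation.

*Removing the outliers.* Put $\beta=\sqrt{2(\theta+\varepsilon)/(\alpha a)}$ and $L=\beta\sqrt n$. Let $u_1,\dots,u_k$ be the atoms of $\mu_n$ above $L$. Since $k(\alpha L-\log n)\le K(x)+K(x')$, we have $k\le aL/2$ for large $n$. Hence $\gamma:=\sum_i1/u_i\le a/2$. Define

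$$d\nu_n(u)=\prod_{i\le k}(1-u/u_i)e^{u/u_i}\,d\mu_n(u).$$

This measure is supported in $(-\infty,L]$, where the multiplier lies in $[0,1]$. The multiplier tends to one locally uniformly, because $\sum_iu_i^{-2}\le a/(2L)\to0$. Thus $\|\nu_n\|\le2$ and $\nu_n\to\mu$ weakly.

The transform $\hat\mu_n$ vanishes on $A$. By (R) and a shift by $\gamma$, the transform $\hat\nu_n$ has at least $m-k$ zeros $z_j\in[a/2,b]$.

*A spectral gap.* Put $\Omega^2=c_1a/(16\beta)$. Since $\beta$ is bounded independently of $\varepsilon$, a large $c_1$ ensures that $k\le m/2$ and $\Omega\ge b$.

The function $e^{-Ls}\hat\nu_n(s)$ is bounded by $2$ in the right half-plane, and remains so after division by the Blaschke factors of the $z_j$. For $\operatorname{Re}s\ge0$ and $|s|\le\Omega$,

$$\Big|\frac{s-z_j}{s+z_j}\Big|\le\exp\Big(-\frac{2z_j\operatorname{Re}s}{|s+z_j|^2}\Big)\le\exp\Big(-\frac{a\operatorname{Re}s}{4\Omega^2}\Big).$$

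Since $(m-k)a/(4\Omega^2)\ge2L$, it follows that $|\hat\nu_n(s)|\le2e^{-L\operatorname{Re}s}$ on this half-disc.

Deform any subinterval of $[-i\Omega,i\Omega]$ into the right semicircle that has it as diameter. By Cauchy's theorem and dominated convergence, the integral of $\hat\nu_n$ over the subinterval tends to zero. Therefore the Fourier transform of $\mu$ vanishes on $[-\Omega,\Omega]$.

Take an even Schwartz function $\chi$ whose Fourier transform equals one near zero and is supported in $[-1,1]$. Put $\chi_\Omega(u)=\Omega\chi(\Omega u)$ and $\varphi(u)=\Lambda(\pm e^u)$. Then $\int\varphi*\chi_\Omega\,d\mu=0$, and Taylor's formula gives

$$\Big|\int\varphi\,d\mu\Big|\le2\|\varphi-\varphi*\chi_\Omega\|_\infty\le C\Omega^{-4}\le\frac{C(\theta+\varepsilon)}{c_1^2}.$$

This is the required bound. □

## 6 Consequences

**Linear tests lose a power of the order.** The tests in [13] are *linear*: they reject when $\sum_i\psi(X_i)>t$, with $\psi$ in the span of the basis. Constants in $\psi$ can be absorbed into $t$.

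**Proposition 2 (Linear tests).** *Assume (1) and $A\subset[a,\alpha/2)$. Write the sum of the errors of a linear test as $e^{-E}$. For all coefficients and thresholds,*

$$E\le\frac\alpha a\,m(1+\cosh y)-\log n+Cm^{1/3}\log2m=O(m+\log n).$$

*In particular, exponentially small error requires $m\ge cn$, with $c>0$ depending also on the exponent sought.*

*Proof.* Take $\sigma,L,h$ as in the proof of Theorem 1(a). We may assume $\psi\ne0$ and rescale so that $\max_{|x|\le e^L}|\psi(x)|=1$. Let the maximum be attained at $\pm e^v$. By (2) and (3),

$$|\psi(x)|\le\frac{|x|^\sigma}{32Dn}\qquad(|x|\le e^L).$$

Quiet observations therefore contribute at most $1/16$ in modulus. If $|t|>1/16$, all quiet samples receive the same decision, so $E\le\log2$ and the bound holds.

Suppose $|t|\le1/16$. By (2), $\psi(\pm e^u)$ has one sign and modulus at least $1/2$ for $u\in[v-h,v]$. In particular $e^{\sigma u}\ge16Dn$ there, so no quiet observation falls in this range. One observation in this range, with all others quiet, forces a fixed decision. This event has probability at least $cnhe^{-\alpha L}$ under both hypotheses. Now use (5) and $\log\Pi_\sigma\le my$. □

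**The polynomial basis is also slower.** Under heavy tails, [13] prefers fractional to integer powers because the latter leave $L^2$. Sample moments always exist, however, and a nonlinear test might still use them well. The advantage of the fractional basis persists in this larger class of tests.

**Proposition 3 (Integer moments).** *Assume (1). For $A=\{1,\dots,m\}$ and $4m\le n$, we have $E_n(A)\le Cm\log n$. Hence a test based on the first $m$ sample moments needs $m\gtrsim n/\log n$ for exponentially small error.*

*Proof.* Take $\sigma=\min(1,\alpha)/2$. Then $\log\Pi_\sigma=O(\log2m)$ and $R=O(m^2)$, so $L=O(\log n)$. Apply Proposition 1 with $v_k\le L$. □

**Exponents that fill the admissible range.** Consider the grid $a_j=j\alpha/(2m+2)$, which becomes dense in $(0,\alpha/2)$. With $\sigma=a_1/2$ we have $\Pi_\sigma=2m+1$, and Proposition 1 gives $E_n=O(m^2\log n)$ for $4m\le n$. Theorem 2 applies to the part of the grid in $[\alpha/8,\alpha/4]$. The order needed for exponentially small error thus lies between constant multiples of $\sqrt{n/\log n}$ and $\sqrt n$.

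**Completeness does not give an error exponent.** Take a Student law and the first $m$ terms of a sequence of distinct exponents in $[a,b]$. By [13, Theorem 3], the captured fraction $g$ of the score tends to one. Yet $E_n/n\to0$ whenever $m=o(\sqrt n)$, for every fixed $\delta>0$. The remark in [13, §5.4] that reads $g$ as a local ratio of error exponents therefore does not extend to this setting.

## 7 Limitations

**The lower limit on the exponents.** Some such limit is needed in Theorem 2(a). As $a\downarrow0$, the element $\operatorname{sgn}(x)|x|^a$ tends to the sign, and the sign test has exponentially small error. Proposition 1 holds for all positive exponents, but we do not claim that it is sharp when they tend to zero.

**Constants left open.** For a design spread over $[a,b]$, Theorem 1 only places the log-error asymptotically between $\Psi_b$ and $\Psi_a$. We have not found the least $c_1$ in Theorem 2. Propositions 2 and 3 give necessary orders only.

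**Exact, unclipped moments.** The achievability results assume exact moments and make no claim about computation or numerical stability. The converse concerns unclipped powers. It does not apply to bounded features such as those of [12].

## 8 Conclusion

For a fixed shift under power-law tails, with exponents in a compact subinterval of $(0,\alpha/2)$, the error of a fractional-moment test is set by the cost of masking the sample with outliers. Below order $\sqrt n$ that cost is of order $m^2+m\log n$, and for growing $m$ its asymptotic value at the best design is $\Psi_a$. For log-smooth ratios, a constant multiple of $\sqrt n$ exponents recovers the Chernoff exponent of the whole sample. Neither linear tests in this basis nor tests based on integer moments can do so at that order.
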